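# The optimal rate of Hessian barrier flows with a prescribed viability constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolte and Teboulle proved an estimate $f(x(t))-\min f\le M/t$ for the continuous gradient projection method and for Riemannian flows generated by the Hessian of a kernel. We determine how far a choice of kernel can improve it when the constant in their boundary condition is fixed, that is, when unit Euler steps along gradients of norm at most one must be feasible. We consider convex bodies in the unit ball of $\mathbb R^n$, $n\ge3$, and convex objectives whose gradient is 1-Lipschitz and bounded by one on the body. Up to absolute constants, the best worst-case error of a Hessian flow at time $t$ is
$$\frac1t\min\Big\{t,\ \sqrt{n\log\log(e^e+t/\sqrt n)},\ n\Big\}.$$
Every body has one kernel, and one initial point, achieving this bound for all $t$. One polytope in each dimension gives the matching lower bound for all kernels, initial points and times. Hence the optimal $M$ is of order $n$, whereas gradient projection has $M\le4$ under the same normalization.

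**Key words:** Elliptic barrier operators, Riemannian gradient methods, viability, Lyapunov functionals, lower bounds, self-concordant barriers, mirror descent.

## 1 Introduction

We consider the problem
$$(\mathcal P)\qquad \min\{f(x):x\in\overline C\},$$
where $C$ is a nonempty open convex subset of the unit ball of $\mathbb R^n$ and $f$ is smooth and convex. To a kernel $h$ on $C$ corresponds the Riemannian gradient system
$$(H)\qquad \dot x(t)+\nabla^2h(x(t))^{-1}\nabla f(x(t))=0,\qquad x(0)=x_0\in C.$$
Bolte and Teboulle [6] placed $(H)$ in a class of systems $\dot x+A_x\nabla f(x)=0$ driven by *elliptic barrier operators*. The class also contains the gradient projection operator $A^P_xv=x-P_{\overline C}(x-v)$. Their Theorem 5.1 bounds the error by $M/t$ for $A^P$, and for $(H)$ when $h$ belongs to a class $\mathcal B_C$ of Bregman functions. We ask how small this bound can be made by choosing $h$.

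The question needs a normalization, since halving $h$ doubles the speed. The boundary condition (v) of [6, Definition 2.1] provides one. It requires
$$\langle-A_xv,\nu\rangle\le K\langle b-x,\nu\rangle$$
for $v$ bounded, $\nu$ normal to $\overline C$ at $b$, and $x$ near $b$. We call *viability constant* the least $K$ that serves for all $x,b,\nu$ and all $|v|\le1$. Its inverse is the largest Euler step that is always feasible for such $v$. Gradient projection has $K\le1$.

Let $\mathcal F$ be the class of convex $C^1$ functions on $\mathbb R^n$ with a 1-Lipschitz gradient and $|\nabla f|\le1$ on $C$. Put
$$\mathcal E(h,x_0,t)=\sup_{f\in\mathcal F}\Big(f(x(t))-\min_{\overline C}f\Big),$$
$$\ell(\tau)=\log\log(e^e+\tau),\qquad \omega_n(t)=\min\Big\{t,\sqrt{n\,\ell(t/\sqrt n)},\,n\Big\}.$$
Our results are the following.

(a) *A kernel for every body.* Every $C$ has a bounded smooth kernel with $K\le1$, and a point $x_0$, such that $\mathcal E\le36\,\omega_n(t)/t$ for all $t>0$ (Theorem 3.1).

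(b) *A polytope on which no kernel does better.* For each $n\ge3$ there is a polytope on which $\mathcal E\ge10^{-5}\omega_n(t)/t$ for every kernel with $K\le1$, every $x_0$ and every $t>0$ (Theorem 4.1). This covers the whole class $\mathcal B_C$ after rescaling, and also kernels that blow up at the boundary. The worst objective depends on $h$, $x_0$ and $t$.

(c) *The role of the objective.* For linear objectives the optimal order is $\min\{t,\sqrt n\}/t$ (Proposition 5.1). The iterated logarithm is therefore due to nonlinear objectives.

The lower bound has two ingredients. The first is a converse to the Lyapunov estimate of [6], valid for every kernel on a cylinder. The second is a polytope in which one coordinate, read at $N$ different scales, controls the weights of $N$ different vertices. Visiting these scales takes time exponential in $N$. Recovering a neglected vertex takes time of order $\log N$. This is the origin of $\log\log t$.

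**Earlier work.** The general theory of $(H)$ is developed by Alvarez, Bolte and Brahic [3]. Pauwels [13] showed that a bounded domain carries a Legendre Bregman function only if it is a polytope. For logarithmic barriers, De Marchi, Malitsky and Taylor [8] obtain the rate $\log t/t$ and show by an example that it cannot be improved in general. Our lower bound holds for all kernels on a single set.

In dual variables, the condition $K\le1$ is a multiplicative stability property of the kind used in online learning and differential privacy. Obtaining such stability by smoothing a support function goes back to Kalai and Vempala [10]; see also [2]. Abernethy et al. [1] obtain a factor $n$ from exponential-type noise and a factor $\sqrt{n\log t}$ from Gaussian noise, the latter with approximate stability. The same two factors govern the Steiner point in [7]. The $O(n)$ part of (a) is essentially that known argument. The new parts are the bound $\sqrt{n\log\log t}$ and the lower bounds. The latter borrow Assouad's sign-flipping argument [4] and the packing idea of Hardt and Talwar [9].

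Section 2 gives the definitions and the dual form of $(H)$. Sections 3 and 4 prove (a) and (b). Section 5 contains consequences, including the extension to mirror descent.

NOTATIONS. The support function of $\overline C$ is $\sigma$; it is 1-Lipschitz. For $\nu\ne0$, the *slack* $s_\nu(x)=\sigma(\nu)-\langle\nu,x\rangle$ is positive on $C$, and equals $\langle b-x,\nu\rangle$ when $\nu$ is normal to $\overline C$ at $b$. We write $D_h(a,x)=h(a)-h(x)-\langle\nabla h(x),a-x\rangle$, and $h^*$ for the conjugate of $h$.

## 2 Viability constants and barrier kernels

### 2.1 Definition and first properties

**Definition 2.1** A *barrier kernel* on $C$ is a function $h\in C^3(C)$ with positive definite Hessian such that
$$K(h):=\sup_{x\in C,\ \nu\ne0}\frac{|\nabla^2h(x)^{-1}\nu|}{s_\nu(x)}<+\infty .$$

Thus $K(h)$ is the viability constant of $A_x=\nabla^2h(x)^{-1}$. It is at most $K$ exactly when $x-K^{-1}A_xv\in\overline C$ for all $x\in C$ and $|v|\le1$. Since $s_\nu+s_{-\nu}\le2|\nu|$, we have
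$$\nabla^2h(x)^{-1}\preceq K(h)I.\tag{2.1}$$
It follows that $A$ is an elliptic barrier operator in the sense of [6]. For $c>0$,
$$K(ch)=K(h)/c,\qquad \mathcal E(h,x_0,t)=\mathcal E(ch,x_0,ct).\tag{2.2}$$

Recall that $\mathcal B_C$ consists of the functions $h=\frac\alpha2|\cdot|^2+h_0$, with $\alpha>0$ and $h_0$ a $C^3$ Bregman function with zone $C$, that satisfy the following condition: for each $b\in\operatorname{bd}C$ and each normal $\nu\neq0$ at $b$, the quotient in Definition 2.1 is bounded near $b$.

**Proposition 2.1** *If $\overline C$ is a polytope, every $h\in\mathcal B_C$ is a barrier kernel.*

**Proof.** Let $\nu_i$ be the normal of a facet. By compactness, the quotient for $\nu_i$ is bounded near that facet. Elsewhere $s_{\nu_i}$ is bounded away from zero and $\nabla^2h^{-1}\preceq\alpha^{-1}I$. Any $\nu\neq0$ is a combination $\sum c_i\nu_i$, $c_i\ge0$, of normals of facets through one maximizer of $\langle\nu,\cdot\rangle$. Then $s_\nu=\sum c_is_{\nu_i}$, and the triangle inequality concludes. $\square$

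### 2.2 The flow in dual variables

Let $h$ be a barrier kernel and $x_0\in C$. Define
$$\psi(y)=\sup_{x\in C}\{\langle y,x\rangle-D_h(x,x_0)\},\qquad \Delta(y)=\sigma(y)-\psi(y)\ge0 .$$
The function $\psi$ is convex and $\psi(0)=0$.

**Lemma 2.1** *The map $\nabla h$ is a diffeomorphism of $C$ onto $\mathbb R^n$, and $X(y):=\nabla\psi(y)=(\nabla h)^{-1}(\nabla h(x_0)+y)$. Moreover:*

(i) *For every affine function $s\ge0$ on $C$,*
$$s(X(y+z))\le e^{K(h)|z|}s(X(y)).\tag{2.3}$$

(ii) *For $f\in\mathcal F$, the solution of $(H)$ is $x(t)=X(y(t))$, where $\dot y=-\nabla f(X(y))$ and $y(0)=0$. In particular $|y(t)|\le t$.*

(iii) *For every $t>0$,*
$$\max_{|y|\le t}\big\{\sigma(y)-\langle y,X(y)\rangle\big\}\le t\,\mathcal E(h,x_0,t)\le\max_{|y|\le t}\Delta(y).\tag{2.4}$$

**Proof.** Along a solution of $\dot x=\nabla^2h(x)^{-1}z$ we have $|\frac d{dt}s_\nu(x)|\le K(h)|z|s_\nu(x)$. The distance to the boundary is $\min_{|\nu|=1}s_\nu$, so the solution exists on $[0,1]$. It satisfies $\nabla h(x(1))=\nabla h(x(0))+z$. Hence $\nabla h$ is onto. It is injective with invertible derivative, and the formula for $X$ follows.

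Gronwall's lemma gives (2.3) for $s=s_\nu$. A nonconstant affine function that is nonnegative on $C$ is a slack plus a nonnegative constant, so (i) holds. Assertion (ii) is the chain rule.

For $|y|\le t$, the function $f=-\langle y,\cdot\rangle/t$ belongs to $\mathcal F$ and gives $x(t)=X(y)$. This proves the first inequality in (2.4). The second is the Lyapunov argument of [6]. If $a$ minimizes $f$, then
$$\frac d{dt}\big(\langle y,a\rangle-\psi(y)\big)=\langle\nabla f(x),x-a\rangle\ge f(x)-f(a).$$
Since $f(x(\cdot))$ is nonincreasing, integration gives $t(f(x(t))-f(a))\le\Delta(y(t))$. $\square$

## 3 A kernel for every convex body

By (2.4), we need a function $\psi$ that is close to $\sigma$ and has the stability property (2.3).

**Definition 3.1** A *$K$-potential* is a convex $C^\infty$ function $\varphi\le\sigma$ on $\mathbb R^n$ such that $\nabla\varphi$ takes values in $\overline C$ and
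$$|\nabla(s_\nu\circ\nabla\varphi)|\le K\,s_\nu\circ\nabla\varphi\qquad\text{for all }\nu\ne0 .$$

The left side equals $|\nabla^2\varphi\,\nu|$.

### 3.1 Smoothing the support function

**Lemma 3.1** *There is a 1-potential $\varphi_0$ with positive definite Hessian and $\sigma-\varphi_0\le n+1$.*

**Proof.** Let $\mu$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2})$. Integration by parts gives $\int|z|^2(1+|z|^2)^{-1/2}\mu=n$, whence $\int|z|\mu\le n+1$. Set
$$\varphi_0(y)=\int\sigma(z)\mu(z-y)\,dz-(n+1).$$
This function is smooth and convex. Jensen's inequality and the Lipschitz property of $\sigma$ give $\sigma-(n+1)\le\varphi_0\le\sigma$. Almost everywhere $\nabla\sigma\in\overline C$, and
$$s_\nu(\nabla\varphi_0(y))=\int s_\nu(\nabla\sigma(z))\mu(z-y)\,dz .$$
Since $|\nabla\mu|\le\mu$, we obtain a 1-potential.

For $v\ne0$, the distribution $\partial_v^2\sigma$ is a nonnegative measure. It is nonzero because $\sigma(v)+\sigma(-v)>0$. As $\mu>0$, it follows that $\partial_v^2\varphi_0>0$. $\square$

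### 3.2 Smoothing a regularized self-concordant barrier

By [11], $C$ has an $n$-self-concordant barrier $F$. It is $C^3$, has positive definite Hessian and tends to $+\infty$ at the boundary. Normalize it so that $\min F=F(\bar x)=0$, and write $\|u\|_x^2=\langle\nabla^2F(x)u,u\rangle$. We use three standard facts [12, Theorems 4.1.5, 4.1.7, 4.2.4]. For $x,x'\in C$ and $a\in\overline C$:

(F1) $|\langle\nu,u\rangle|\le\|u\|_x\,s_\nu(x)$ for all $u$ and $\nu\neq0$, because the Dikin ellipsoid lies in $\overline C$.

(F2) $\langle\nabla F(x')-\nabla F(x),x'-x\rangle\ge r^2/(1+r)$, where $r=\|x'-x\|_x$.

(F3) $\langle\nabla F(x),a-x\rangle\le n$.

Integrating (F3) gives $F(\delta\bar x+(1-\delta)a)\le n\log(1/\delta)$ for $0<\delta\le1$.

**Lemma 3.2** *For each integer $k\ge1$ there is a 4-potential $\varphi_k$ such that*
$$\sigma(y)-\varphi_k(y)\le\sqrt{nk}+\tfrac72\sqrt n\qquad\text{whenever }\ell(|y|/\sqrt n)\le k .$$

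**Proof.** Put $\alpha=\sqrt n$ and $\beta=e^{-k}/\sqrt n$. Let $\chi$ be the conjugate of the function equal to $\frac\alpha2|\cdot|^2+\beta F$ on $C$ and to $+\infty$ elsewhere. Then $\chi\le\sigma$, and $\nabla\chi:\mathbb R^n\to C$ is the inverse of $\alpha I+\beta\nabla F$. With $G$ a standard Gaussian vector, set
$$\varphi_k(y)=\mathbb E\,\chi(y+\sqrt k\,G)-\sqrt{nk}.$$
This function is smooth and convex, with gradient in $\overline C$. As $\chi$ is convex and 1-Lipschitz, $\chi-\sqrt{nk}\le\varphi_k\le\chi$.

*Distance to $\sigma$.* Let $a$ maximize $\langle y,\cdot\rangle$ on $\overline C$, and put $\delta=(e^e+|y|/\sqrt n)^{-1}$. Testing the supremum that defines $\chi(y)$ at $\delta\bar x+(1-\delta)a$ gives
$$\sigma(y)-\chi(y)\le2\delta|y|+\tfrac12\sqrt n+e^{-k}\sqrt n\log(1/\delta).$$
Here $\delta|y|\le\sqrt n$ and $\log(1/\delta)=e^{\ell(|y|/\sqrt n)}$. The stated estimate follows.

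*Polynomial growth of the slacks.* Let $x=\nabla\chi(y)$, $x'=\nabla\chi(y+z)$ and $r=\|x'-x\|_x$. By (F2),
$$\alpha|x'-x|^2+\frac{\beta r^2}{1+r}\le\langle z,x'-x\rangle\le\alpha|x'-x|^2+\frac{|z|^2}{4\alpha}.$$
Hence $r-1\le e^k|z|^2/4$. By (F1), the function $u=s_\nu\circ\nabla\chi$ satisfies
$$u(y+z)\le(1+r)u(y)\le\big(2+\tfrac14e^k|z|^2\big)u(y).\tag{3.1}$$

*Stability.* We have $s_\nu(\nabla\varphi_k(y))=\mathbb E\,u(y+\sqrt kG)$. Its derivative along a unit vector $v$ is
$$k^{-1/2}\,\mathbb E\big[\langle G,v\rangle\,u(y+\sqrt kG)\big].\tag{3.2}$$
Write $G=\gamma v+G^\perp$ with $G^\perp\perp v$, and condition on $G^\perp$. Put $U(a)=u(y+\sqrt kG^\perp+\sqrt k\,av)$ for $a\in\mathbb R$, and $\Lambda=ke^k/4$.

By (3.1), $U(\gamma)\ge U(a)/(2+\Lambda(a-\gamma)^2)$. Taking expectations in $\gamma$ and using Jensen's inequality, we get
$$U(a)\le(2+\Lambda+\Lambda a^2)\,\mathbb EU(\gamma).$$
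We use this bound on the event $|\gamma|>R:=3\sqrt k$. The Gaussian tail moments give
$$\frac{\mathbb E[|\gamma|U(\gamma)]}{\mathbb EU(\gamma)}\le R+\big(2+\Lambda(R^2+3)\big)e^{-R^2/2}\le3\sqrt k+(2+3k^2e^k)e^{-9k/2}\le4\sqrt k .$$
After averaging over $G^\perp$, (3.2) is at most $4s_\nu(\nabla\varphi_k(y))$ in absolute value. $\square$

### 3.3 One kernel for all times

**Theorem 3.1** *Let $C$ be a nonempty open convex subset of the unit ball of $\mathbb R^n$. There are a bounded $C^\infty$ barrier kernel $h$ with $K(h)\le1$ and a point $x_0\in C$ such that*
$$\mathcal E(h,x_0,t)\le36\,\omega_n(t)/t\qquad\text{for all }t>0 .$$
*If $\overline C$ is a polytope, then $h\in\mathcal B_C$.*

**Proof.** We combine the potentials by exponential weights:
$$\Phi=\log\Big(\frac1{n+1}\sum_{k=0}^ne^{\varphi_k}\Big),\qquad \pi_k=\frac{e^{\varphi_k}}{\sum_je^{\varphi_j}} .$$
Then $\Phi\le\sigma$, $\nabla\Phi=\sum\pi_k\nabla\varphi_k$, and $\nabla^2\Phi\succeq\pi_0\nabla^2\varphi_0\succ0$. Also
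$$s_\nu\circ\nabla\Phi=\sum_k\pi_k\,s_\nu\circ\nabla\varphi_k,\qquad|\nabla\log\pi_k|=|\nabla\varphi_k-\nabla\Phi|\le2 .$$
Hence $\Phi$ is a 6-potential.

For each $k$ we have $\Phi\ge\varphi_k-\log(n+1)\ge\varphi_k-\sqrt n$. The choice $k=0$ gives $\sigma-\Phi\le3n$. If $\ell=\ell(|y|/\sqrt n)\le n$, the choice $k=\lceil\ell\rceil\le2\ell$ gives
$$\sigma(y)-\Phi(y)\le(\sqrt2+\tfrac92)\sqrt{n\ell}\le6\sqrt{n\ell}.$$
Therefore $\varphi(y)=6\Phi(y/6)$ is a 1-potential, and
$$0\le\sigma(y)-\varphi(y)\le36\min\Big\{n,\sqrt{n\,\ell(|y|/\sqrt n)}\Big\}.\tag{3.3}$$

Let $h=\varphi^*$. By (3.3), $h$ is bounded on $\overline C$ and infinite outside. By [14, Theorem 26.5], $h$ is of Legendre type and $\nabla\varphi:\mathbb R^n\to C$ is a bijection with inverse $\nabla h$. Thus $h$ is smooth on $C$ and $\nabla^2h(\nabla\varphi(y))^{-1}=\nabla^2\varphi(y)$, so $K(h)\le1$.

Take $x_0=\nabla\varphi(0)$. Then $\psi=\varphi-\varphi(0)\ge\varphi$. The estimate follows from (2.4), (3.3) and the trivial bound $\mathcal E\le2$.

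If $\overline C$ is a polytope, $h$ is continuous on it [14, Theorem 10.2]. By (2.1), $h_0=h-\frac14|\cdot|^2$ is strongly convex on $\overline C$, and it is of Legendre type. A continuous, strictly convex Legendre function on a polytope is a Bregman function [13, Theorem 1]. Hence $h\in\mathcal B_C$. $\square$

## 4 A lower bound for all kernels

### 4.1 A converse to the Lyapunov estimate

On a cylinder, the upper bound in (2.4) has a converse. The idea is to choose an objective whose flow accumulates $\Delta$ in the dual variable of the axis. If too much accumulates, the trajectory is held at the wrong end of the cylinder.

**Proposition 4.1** *Let $C=C'\times(-\frac12,\frac12)$, where $C'$ lies in the ball of radius $\frac12$ centered at the origin of $\mathbb R^{n-1}$. Let $h$ be a barrier kernel, $x_0\in C$ and $t>0$. If $M:=t\,\mathcal E(h,x_0,t)\le t/2$, then*
$$\Delta(y)\le18M+|y|^2/t\qquad\text{for all }y\perp e_n .$$

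**Proof.** Fix a unit vector $\theta\perp e_n$ and put $\varepsilon=2M/t$. By (2.4), $M>0$, so $\varepsilon\in(0,1]$. Define
$$p=s_\theta,\qquad q=x_n+\tfrac12,\qquad\rho=\sqrt{p^2+(1+q)^2},\qquad\phi=\rho-1-q .$$
On $\overline C$ we have $p,q\in[0,1]$, $1\le\rho\le\sqrt5$ and $\phi\ge0$. Also $p^2=\phi(\rho+1+q)$.

*The objective.* Let $\eta(r)=r$ for $r\ge1$ and $\eta(r)=(1+r^2)/2$ for $r\le1$. Take
$$f=\eta(\rho)-1-q+\varepsilon q .$$
The function $\eta(|\cdot|)$ on $\mathbb R^2$ is convex, and its gradient is the projection onto the unit disk. Since $\theta$ and $e_n$ are orthonormal, $f$ is convex with a 1-Lipschitz gradient.

On $\overline C$ we have $f=\phi+\varepsilon q$, and the minimum $0$ is attained where $p=q=0$. Moreover
$$-\nabla f=\frac p\rho\,\theta+\Big(\frac\phi\rho-\varepsilon\Big)e_n,\qquad|\nabla f|^2=1-(1-\varepsilon)\Big(\frac{2(1+q)}\rho-(1-\varepsilon)\Big)\le1,$$
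because $(1+q)/\rho\ge1/\sqrt2$. Thus $f\in\mathcal F$.

*The trajectory.* By Lemma 2.1, the dual trajectory is $T\theta+Qe_n$, where
$$\dot T=p/\rho\ge0,\qquad\dot Q=\phi/\rho-\varepsilon,\qquad T(0)=Q(0)=0 .$$
At time $t$ we have $\phi+\varepsilon q\le M/t$. Therefore
$$q\le\tfrac12,\qquad p^2\le5M/t\qquad\text{at time }t.\tag{4.1}$$
The first inequality in (2.4), applied at the point $T(t)\theta+Q(t)e_n$, reads
$$Tp+\max(Q,0)-Qq\le M .$$
With (4.1), this gives $Q\le2M$ and $Qq\le M$ at time $t$. Consequently
$$\int_0^t\frac\phi\rho=Q(t)+\varepsilon t\le4M.\tag{4.2}$$

*The estimate.* Set $\Psi=T\sigma(\theta)-Q/2-\psi(T\theta+Qe_n)$. Then $\Psi(0)=0$ and
$$\dot\Psi=p\dot T-q\dot Q=(\rho+1)\frac\phi\rho+\varepsilon q.\tag{4.3}$$
By (4.2), $\Psi(t)\le4(1+\sqrt5)M+2M\le15M$.

Let $R\ge0$. Convexity of $\psi$ gives, with all quantities evaluated at time $t$,
$$\psi(R\theta)\ge\psi(T\theta+Qe_n)+(R-T)(\sigma(\theta)-p)-Q(q-\tfrac12).$$
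It follows that
$$\Delta(R\theta)\le\Psi+(R-T)p+Qq\le16M+R\sqrt{5M/t}\le18M+R^2/t.\qquad\square$$

### 4.2 The polytope

For $k\ge1$ let $N_k=\lceil e^{k/8}\rceil$. Choose $\xi^1,\dots,\xi^{N_k}\in\{-1,1\}^k$ with $\langle\xi^i,\xi^j\rangle\le k/2$ for $i\ne j$. A greedy choice succeeds: by Hoeffding's inequality, each vector excludes a fraction at most $e^{-k/8}$ of all sign vectors. Define
$$B_k=\Big\{(w,p)\in[-1,1]^k\times[0,1]:\ \tfrac2k\langle\xi^j,w\rangle-1\le2^jp,\quad j=1,\dots,N_k\Big\}.$$
This polytope contains $(0,0)$, the points $(\xi^j,2^{-j})$, and the box $[-1,1]^k\times[\frac12,1]$.

Given $n\ge3$, let $d$ be the power of two with $3d\le n<6d$. Let $\mathcal I$ be the family of the $2d-1$ dyadic intervals of $\{1,\dots,d\}$. Set
$$\Pi=\big\{(w,(p_I)_{I\in\mathcal I}):\ (w_I,p_I)\in B_{|I|}\text{ for all }I\in\mathcal I\big\}\times[-1,1]^{n-3d}\subset\mathbb R^{n-1},$$
where $w\in\mathbb R^d$ and $w_I$ is its restriction to $I$. Finally, put
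$$\lambda=\frac1{2\sqrt n},\qquad P_n=\operatorname{int}(\lambda\Pi)\times(-\tfrac12,\tfrac12).$$
The set $P_n$ is nonempty, lies in the unit ball and satisfies the assumption of Proposition 4.1. Note that $\lambda d\ge\sqrt n/12$.

Giving the unused coordinates $p_I$ the value 1 in $\Pi$ shows two facts:

- The projection of $\overline P_n$ on the coordinates $w$ is $[-\lambda,\lambda]^d$.
- For each power of two $k\le d$, its projection on the $d/k$ blocks $(w_I,p_I)$ with $|I|=k$ is $(\lambda B_k)^{d/k}$.

**Lemma 4.1** *Let $h$ be a barrier kernel on $P_n$ with $K(h)\le1$. For all $x_0\in P_n$ and $t>0$, there is $y$ with $|y|\le t$ and*
$$\sigma(y)-\langle y,X(y)\rangle\ge\min\{t,\sqrt n\}/89 .$$

**Proof.** Let $r=\min\{1,t/\sqrt n\}$. For $\xi\in\{-1,1\}^d$, regard $y=r\xi$ as a vector supported on the coordinates $w$. Then $|y|\le t$. With $a_i(\xi)=1-\xi_iX_i(r\xi)/\lambda\ge0$, we have
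$$\sigma(y)-\langle y,X(y)\rangle=\lambda r\sum_{i=1}^da_i(\xi).$$
If $\xi'$ differs from $\xi$ only in position $i$, (2.3) gives $a_i(\xi)\ge e^{-2}(2-a_i(\xi'))$. Hence $a_i(\xi)+a_i(\xi')\ge2e^{-2}$. The average over $\xi$ of the displayed quantity is thus at least $\lambda rd\,e^{-2}\ge\min\{t,\sqrt n\}/(12e^2)$. $\square$

The next lemma gains a further factor $\sqrt k$ from each block.

**Lemma 4.2** *Let $k\ge64$ and $N=N_k$. Let $g$ be a convex $C^1$ function on $\mathbb R^{k}\times\mathbb R$ with $g(0)=0$. Assume that $\nabla g(z)=(w(z),p(z))\in B_k$ and $p(z+z')\le e^{|z'|}p(z)$ for all $z,z'$. Then there is $z$ such that*
$$|z|^2\le2k4^N,\qquad\sigma_{B_k}(z)-g(z)\ge k^{3/2}/48,$$
*where $\sigma_{B_k}$ is the support function of $B_k$.*

**Proof.** For $T\ge0$ put $u(T)=p(0,-T)$. This function is nonnegative, and nonincreasing by convexity. We have
$$g(0,-T)=-\int_0^Tu\le0,\qquad\sigma_{B_k}(0,-T)=0 .$$
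Let $T_j=2^j\sqrt k$. If $\int_0^{T_N}u\ge k^{3/2}/48$, the point $z=(0,-T_N)$ works.

Otherwise $\sum_{j=1}^N\frac12T_ju(T_j)\le k^{3/2}/48$. Some $j$ therefore satisfies
$$2^ju(T_j)\le\frac k{24N}.$$
Consider $z(r)=(r\xi^j/\sqrt k,-T_j)$ for $0\le r\le R:=k/8$. The $j$-th inequality defining $B_k$ and the assumption on $p$ give
$$\frac d{dr}g(z(r))=\frac{\langle\xi^j,w(z(r))\rangle}{\sqrt k}\le\frac{\sqrt k}2\big(1+2^jp(z(r))\big)\le\frac{\sqrt k}2\Big(1+\frac{ke^r}{24N}\Big).$$
Since $g(z(0))\le0$ and $e^R\le N$, we obtain
$$g(z(R))\le\frac{\sqrt k}2\Big(\frac k8+\frac k{24}\Big)=\frac{k^{3/2}}{12}.$$
On the other hand, $(\xi^j,2^{-j})\in B_k$ gives $\sigma_{B_k}(z(R))\ge k^{3/2}/8-\sqrt k$. The difference is at least $k^{3/2}/24-\sqrt k\ge k^{3/2}/48$. Finally, $|z(R)|^2\le k^2/64+k4^N\le2k4^N$. $\square$

### 4.3 The lower bound

**Theorem 4.1** *Let $n\ge3$. For every barrier kernel $h$ on $P_n$ with $K(h)\le1$, every $x_0\in P_n$ and every $t>0$,*
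$$\mathcal E(h,x_0,t)\ge10^{-5}\,\omega_n(t)/t .$$

**Proof.** Write $M=t\,\mathcal E(h,x_0,t)$, $\tau=t/\sqrt n$ and $\ell=\ell(\tau)\ge1$. Since $\omega_n(t)\le t$, we may assume $M\le t/2$. Let $k$ be the largest power of two not exceeding $\min\{\ell,d\}$. Then $\min\{\ell,n\}\le6k$, so
$$\omega_n(t)\le\min\{t,\sqrt{6nk}\}.\tag{4.4}$$
If $k\le32$, then $\omega_n(t)\le14\min\{t,\sqrt n\}$, and the result follows from Lemma 4.1 and (2.4).

Assume $k\ge64$. We build a vector $y$ block by block, starting from $0$ and using the $d/k$ blocks with $|I|=k$. Suppose that the current $y$ is supported on blocks already treated. For $z$ supported on the next block, put
$$g(z)=\lambda^{-1}\big(\psi(y+z)-\psi(y)\big).$$
The gradient of $g$ consists of the coordinates of $X(y+z)/\lambda$ in that block, so it lies in $B_k$. The coordinate $p_I$ is a nonnegative linear function on $P_n$. By (2.3), $g$ satisfies the assumptions of Lemma 4.2.

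The projection on the blocks is a product, so $\sigma(y+z)=\sigma(y)+\lambda\sigma_{B_k}(z)$. Hence the vector $z$ of Lemma 4.2 gives
$$\Delta(y+z)\ge\Delta(y)+\lambda k^{3/2}/48 .$$
After $d/k$ steps we have $y\perp e_n$ and
$$\Delta(y)\ge\frac{\lambda d\sqrt k}{48}\ge\frac{\sqrt{nk}}{576},\qquad|y|^2\le2d\,4^{N_k}\le n4^{N_k}.$$

Since $64\le k\le\ell$, we have $N_k\le2e^{\ell/8}$. Also $\log(e^e+\tau)=e^\ell$. Therefore
$$\log(144\cdot4^{N_k})\le5+3e^{\ell/8}\le e^\ell-1\le\log\tau .$$
It follows that $|y|^2/t\le\sqrt n/144\le\sqrt{nk}/1152$. Proposition 4.1 now yields $18M\ge\sqrt{nk}/1152$. By (4.4), $M\ge\omega_n(t)/(20736\sqrt6)\ge10^{-5}\omega_n(t)$. $\square$

## 5 Consequences

We first return to the constant in [6, Theorem 5.1].

**Corollary 5.1** *Let $n\ge3$ and $C=P_n$. Every barrier kernel, and in particular every $h\in\mathcal B_C$, satisfies*
$$\liminf_{t\to\infty}t\,\mathcal E(h,x_0,t)\ge\frac{10^{-5}\,n}{K(h)}\qquad\text{for all }x_0\in C .$$
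*The order $n$ is attained within $\mathcal B_C$. The operator $A^P$ has viability constant at most 1, and its error is at most $4/t$ for all $f\in\mathcal F$ and $x_0\in C$.*

**Proof.** The first two assertions follow from Theorems 4.1 and 3.1, Proposition 2.1 and (2.2). For the last, note that $x-A^P_xv\in\overline C$. By [6, Remark 5.1(a) and the proof of Theorem 5.1], the error is at most $(f(x_0)-f(a)+\frac12|x_0-a|^2)/t\le4/t$, where $a$ is a minimizer. $\square$

Let $\mathcal E_{\rm lin}$ denote the supremum $\mathcal E$ restricted to linear objectives.

**Proposition 5.1** *Every $C$ has a barrier kernel with $K(h)\le1$ and a point $x_0$ such that $t\,\mathcal E_{\rm lin}\le2\min\{t,\sqrt n\}$ for all $t>0$. On $P_n$, $n\geq3$, every barrier kernel with $K(h)\le1$ and every $x_0$ give $t\,\mathcal E_{\rm lin}\ge\min\{t,\sqrt n\}/89$.*

**Proof.** The lower bound is Lemma 4.1. For the upper bound take $h=\frac{\sqrt n}2|\cdot|^2+F/\sqrt n$ and $x_0=\arg\min h$. The inequality $(\sqrt n+m/\sqrt n)^2\ge4m$, applied to the eigenvalues $m$ of $\nabla^2F$, gives
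$$|\nabla^2h^{-1}\nu|^2\le\tfrac14\langle\nabla^2F^{-1}\nu,\nu\rangle\le\tfrac14s_\nu^2,$$
where the last step is (F1). Thus $K(h)\le\frac12$.

For $f=\langle c,\cdot\rangle$ we have $\nabla h(x(t))=-tc$. By (F3), for all $a\in\overline C$,
$$t\langle c,x(t)-a\rangle=\langle\nabla h(x(t)),a-x(t)\rangle\le\tfrac14\sqrt n+\sqrt n .$$
Together with $\mathcal E_{\rm lin}\le2$, this proves the claim. $\square$

The main theorems also hold for mirror descent with unit step,
$$\nabla h(x^{i+1})=\nabla h(x^i)-\nabla f(x^i),\qquad x^0=x_0 .$$

**Proposition 5.2** *Theorems 3.1 and 4.1 remain true for integers $t\ge1$ when $x(t)$ is replaced by $x^t$ in the definition of $\mathcal E$.*

**Proof.** We have $x^i=X(y^i)$ with $y^0=0$ and $y^{i+1}=y^i-\nabla f(x^i)$. Linear objectives give the same point as the flow, so the first inequality in (2.4) is unchanged.

By (2.1), $h-f$ is convex on $C$. Hence, for $a\in C$, the descent inequality of [5, Lemma 5] gives
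$$f(x^{i+1})-f(a)\le D_h(a,x^i)-D_h(a,x^{i+1}).$$
In particular $f(x^i)$ is nonincreasing. Summing, and using $D_h(a,x_0)-D_h(a,X(y))=\langle y,a\rangle-\psi(y)$, we obtain the second inequality in (2.4).

In Proposition 4.1, replace the integrals by sums. Convexity gives $\psi(y^{i+1})-\psi(y^i)\ge\langle x^i,y^{i+1}-y^i\rangle$. The increment of $\Psi$ is therefore at most the right side of (4.3) evaluated at $x^i$, which is all that the proof needs. No other argument uses the dynamics. $\square$

**Remark 5.1** (a) Self-concordant metrics are proposed as a subject of study in [6, Remark 4.1]. They are an ingredient of the optimal kernel, but a kernel with logarithmic growth cannot give a uniform rate $O(1/t)$ on a cylinder. Indeed, in the setting of Proposition 4.1, suppose that $h\ge\beta\log(1/s_\theta)-\text{const}$ for some $\beta>0$ and some unit vector $\theta\perp e_n$. Then
$$\Delta(R\theta)=\inf_{x\in C}\{Rs_\theta(x)+D_h(x,x_0)\}\ge\beta\log R-\text{const}.$$
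Taking $R=\sqrt t$ gives $\liminf_{t\to\infty}t\,\mathcal E/\log t\ge\beta/36$. This extends the phenomenon exhibited in [8] to every such kernel on every such cylinder.

(b) Theorem 3.1 gives convergence of the values on any body. On a polytope, [6, Theorem 5.1] also gives convergence of the trajectory. We make no claim about convergence of trajectories on other bodies.

(c) The lower bound concerns Hessian metrics, and the number of inequalities defining $P_n$ is exponential in $n$. We do not know the optimal rate for arbitrary Riemannian metrics with $K\le1$, or for polytopes with polynomially many facets.
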